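# Cutting-plane proofs for Steiner systems: a gap in Chvátal rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Steiner systems $S(2,k,v)$ are the integral points of a polytope with one variable for each possible block. Moura asked whether cutting planes on design polytopes can yield non-existence proofs. We determine what Chvátal–Gomory proofs of small depth achieve for $S(2,k,v)$ when $k$ is large. If the divisibility conditions or Fisher's inequality fail, one round of cuts empties the polytope. If they hold, the polytope survives $\lfloor k^{\gamma}\rfloor$ rounds, where $\gamma>0$ is an absolute constant. In particular, for large orders $n$ excluded by the Bruck–Ryser theorem, the non-existence of a projective plane has Chvátal rank $n^{\Theta(1)}$. For these orders, branch-and-cut with branching on variables needs a tree of size superpolynomial in the number of variables, even when all cuts of rank at most $\lfloor k^\gamma\rfloor$ are free.

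## 1. Introduction

This article concerns the power of cutting planes to prove that a design does not exist. Let $V$ be a $v$-set and let $v>k\ge3$. A *packing* is a family of $k$-subsets of $V$, called blocks, that covers each pair of points at most once. It is a *Steiner system* $S(2,k,v)$ if it covers each pair exactly once. Put $r=(v-1)/(k-1)$ and $b=vr/k$. The divisibility conditions and Fisher's inequality state that a Steiner system requires

$$r\in\mathbb Z,\qquad b\in\mathbb Z,\qquad r\ge k. \tag{1}$$

Wilson [15] proved that (1) suffices when $v$ is large in terms of $k$. It does not suffice in general. The case $r=k=n+1$ is a projective plane of order $n$, and Bruck and Ryser [2] excluded every $n\equiv1,2\pmod 4$ that is not a sum of two squares.

The Steiner systems on $V$ are the integral points of

$$P=\Big\{x\in\mathbb R^{\binom Vk}:\ x\ge0,\ \sum_{B\supseteq e}x_B=1\text{ for every pair }e\Big\}.$$

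Replacing the equations by inequalities gives the packing relaxation $P_{\le}$. Moura [12] studied rank inequalities for packings and used them in a branch-and-cut algorithm. The first open problem of that paper asks about cutting-plane proofs, in the sense of Chvátal [5], of the non-existence of designs.

We answer this question for Steiner systems $S(2,k,v)$ with large $k$ and proofs of depth at most $k^\gamma$: such proofs establish (1) and exclude no other parameters. The number of cuts and the size of their coefficients are unrestricted. When $r\ne k+1$, the conclusion persists after adding all clique inequalities and all rank inequalities of small rank, and it gives a superpolynomial lower bound for branch-and-cut. The constant $\gamma$ is small, and we do not compute it.

Lower bounds on Chvátal rank are known for several classical polytopes [6] and for propositional principles such as the pigeonhole and Tseitin formulas [1,3,8]. Dash [7] proved exponential lower bounds for classes of branch-and-cut proofs. We know of no earlier unbounded lower bound on the rank of a non-existence proof for $P$. One difficulty is that the variables number $\binom vk$, while their sum is only $b$. A single cut can force to zero any family of blocks of weight less than one.

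The proof uses the protection method of [3,6], in which a class of fractional points is shown to survive each round. We also borrow three other ideas. Second differences of quadratic functions come from the theory of integral designs [9], and were used to study nearly integral functions in [11]. Proposition 2 rests on a null-space inequality of the kind used in $\ell_1$ decoding [4]. Lemma 3 uses the decomposition into spread pieces of Kupavskii and Zakharov [10].

Section 2 gives the terminology and states the theorems. In Section 3 we complete small packings to points of $P$. Section 4 studies quadratic functions of a block, and Section 5 studies the effect of fixing one more block. The theorems are proved in Section 6, and Section 7 lists open problems.

## 2. Design polytopes and their Chvátal closures

The *Chvátal closure* $K^{(1)}$ of a rational polytope $K$ is obtained by adding $cx\le\lfloor c_0\rfloor$ for every inequality $cx\le c_0$ that is valid for $K$ and has $c$ integral. Put $K^{(0)}=K$ and $K^{(i+1)}=(K^{(i)})^{(1)}$. The *Chvátal rank* of an inequality is the least $i$ for which it is valid for $K^{(i)}$. A cutting-plane proof whose roundings are nested at most $i$ deep derives only inequalities of rank at most $i$.

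Closure respects inclusion. Schrijver [14] showed that $K^{(i)}$ is a rational polytope, and that $F^{(i)}=F\cap K^{(i)}$ for every face $F$ of $K$.

**Proposition 1** (Upper bounds). *If (1) fails, then $P^{(1)}=\emptyset$. If (1) holds and no $S(2,k,v)$ exists, then $P^{(b)}=\emptyset$.*

**Proof.** On $P$ we have $\sum_{B\ni a}x_B=r$ and $\sum_Bx_B=b$, so one round suffices if $r$ or $b$ is not an integer. Suppose that $x\in P$ has $x_{B}=1$, and take $a\notin B$. No other set of positive weight meets $B$ twice. Adding the equations for the $k$ pairs that join $a$ to $B$ therefore gives $r\ge k$. So if $r<k$, then $x_B<1$ on $P$ and $x_B\le0$ on $P^{(1)}$, for every $B$.

For the second statement, let $F_Q$ be the face on which $x_B=1$ for all $B\in Q$. It is empty if $|Q|=b$. Let $|Q|<b$, and suppose that $F_{Q\cup\{B\}}^{(i)}=\emptyset$ for all $B\notin Q$. Then all variables outside $Q$ vanish on $F_Q^{(i+1)}$, which is therefore empty. Induction finishes the proof. □

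The following theorems hold for absolute constants $\gamma>0$ and $k_0$. We write

$$\rho=\lfloor k^\gamma\rfloor,\qquad N=\binom vk,\qquad m=\Big\lfloor \mathrm e^{-\sqrt k}\binom{v-2}{k-2}\Big\rfloor=N^{1-o(1)}.$$

Throughout, $o(1)$ refers to $k\to\infty$ and is uniform in $v$.

**Theorem 1** (Gap theorem). *For $v>k\ge k_0$, the following are equivalent:*

1. *Condition (1) holds.*
2. *$P^{(1)}\neq\emptyset$.*
3. *$P^{(\rho)}\ne\emptyset$.*

**Corollary 1** (Projective planes). *Suppose that $n\ge k_0$ and that no projective plane of order $n$ exists. For $k=n+1$ and $v=n^2+n+1$, the valid inequality $\sum_Bx_B\le b-1$ has Chvátal rank between $n^\gamma$ and $n^2+n+2$ with respect to $P_\le$.*

**Proof.** The polytope $P$ is the face of $P_\le$ on which $\sum_B x_B=b$. Theorem 1 gives the lower bound. By Proposition 1 we have $\sum_B x_B<b$ on $P_\le^{(b)}$, and one more round gives the inequality. □

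Let $K$ be the rational polytope obtained from $P$ by adding every inequality $cx\le c_0$ that is valid for all packings, has $c$ integral, and is of one of two kinds:

- (i) $c\ge0$ and $c_0\le\rho$;
- (ii) $c$ has at most $m$ nonzero entries.

**Remark 1.** Kind (i) includes all clique inequalities, and all rank inequalities of the independence system of packings with right-hand side at most $\rho$. For projective planes, kind (ii) includes the subpacking inequalities of [12] on all sets of at most $(1-2/\sqrt k)v$ points.

A *branch-and-cut refutation of $K$ with cuts of rank $\rho$* is a finite binary tree whose inner vertices branch on $x_B=0$ or $x_B=1$. At each leaf, the face $F$ of $K$ given by the branching decisions must satisfy $F^{(\rho)}=\emptyset$.

**Theorem 2** (Branch-and-cut). *Suppose that $k\ge k_0$, that (1) holds, and that $r\ne k+1$. Then $K^{(\rho)}\ne\emptyset$, and every branch-and-cut refutation of $K$ with cuts of rank $\rho$ has at least $m^\rho=N^{(1-o(1))\rho}$ leaves.*

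The case $r=k+1$, which Theorem 2 omits, is that of affine planes.

## 3. Fractional completions of small packings

Until the proof of Theorem 1, we assume that (1) holds, that $r\neq k+1$, and that $k$ is large. Put

$$D=k^{4\gamma},\qquad \kappa=k/r,\qquad s=r-k.$$

We write $X\preceq Y$ if $X\le D^CY$ for an absolute constant $C$ that does not depend on $\gamma$. Only finitely many such constants occur. We take $\gamma$ so small that $D^C\le k^{1/1000}$ for each of them.

Since $b=r^2-r(r-1)/k$, the integer $k$ divides $s(s-1)$. Hence $s=0$ or $s>\sqrt k$. We call the parameters *tight* if $1-\kappa<D^{-6}$, and *loose* otherwise.

A *frame* is a packing $Q$ with $d\le D$ blocks, called *lines*. If $s=0$, we require that any two lines meet. A pair of points is *open* if no line contains it. A point on two or more lines is a *node*, and the other points are *plain*. There are at most $D^2$ nodes. The plain points fall into *cells*: the set $X_L$ of plain points of each line $L$, and the set $X_0$ of points on no line.

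A $k$-set is *admissible* if it meets each line in at most one point and contains at most two nodes. In the tight case we also require that it miss at most two lines, and none if $s=0$. Let $\Omega=\Omega(Q)$ be the family of admissible sets, and let $\Omega_C$ consist of those containing $C$. If $B\in\Omega$ and $d+1\le D$, then $Q+B=Q\cup\{B\}$ is a frame and $\Omega(Q+B)\subseteq\Omega(Q)$.

Write $1_a$ and $1_e$ for the indicators of $a\in B$ and $e\subseteq B$. The *marks* are the nodes, together with the lines if the parameters are tight and $s>0$. Put $z_u=1_u$ for a node $u$, and $z_L=1-|B\cap L|$ for a line $L$. The *type* of $B\in\Omega$ is the set of marks $u$ with $z_u(B)=1$. Every subset of a type is a type. We put $z_U=\prod_{u\in U}z_u$.

A line is *active* for a type $U$ if it is not in $U$ and contains no node of $U$. Let $\theta=1$ in the tight case and $\theta=\kappa$ in the loose case. We define a probability law $\nu_U$ on the sets of type $U$. Take the nodes of $U$, and create one *position* for each remaining point of the set. For each active line $L$, one position is assigned to $X_L$ with probability $\theta$, and to $X_0$ otherwise. These choices are independent, and all other positions are assigned to $X_0$. The positions then receive distinct uniformly random points of their cells.

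Finally, let $\tau$ be the linear functional on multilinear polynomials of degree at most two in the $1_a$ given by

$$\tau(1)=b-d,\qquad \tau(1_a)=r-|\{L\in Q:a\in L\}|,\qquad \tau(1_e)=\begin{cases}1&\text{if $e$ is open,}\\0&\text{otherwise.}\end{cases}$$

For a measure $\mu$ on $\Omega$ we write $\mu(f)=\sum_B\mu(B)f(B)$, and we call $\mu(Z)$ the *mass* of $Z$.

**Lemma 1** (Fractional completion). *Every frame $Q$ has a positive measure $\mu=\mu_Q$ on $\Omega$ with the following properties.*

(a) *$1_Q+\mu\in P$.*

(b) *On the sets of type $U$ we have $\mu=(1+o(1))t_U\nu_U$. Here $t_U=\Theta(r^{2-|U|}s^{l})$, where $l$ is the number of lines in $U$ and $s^0=1$.*

(c) *$\mu(\Omega_C)\le2r^2p^{|C|}$ for every $C\subseteq V$, where $p=(1+D^{-5})/r$. Also $\mu(B)\le2r^2\mathrm e^D/N$ for every $B$.*

(d) *Let $d+1\le D$ and $B,B'\in\Omega$. Then $\mu_{Q+B}(B')\le3\mu(B')$. Unless $B'$ contains three nodes of $Q+B$,*
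$$\mu_{Q+B}(B')=\big(\lambda(|B\cap B'|)+O(D^{-5})\big)\mu(B'),$$
*where $\lambda(0)=(1-\kappa)\mathrm e^\kappa$, $\lambda(1)=\mathrm e^\kappa$, and $\lambda(j)=0$ for $j\ge2$.*

**Proof.** Put $n_L=|B\cap X_L|$. The value $\mu(B)$ will depend only on the nodes of $B$ and the numbers $n_L$.

For (a), it suffices that $\mu$ agree with $\tau$ on products of at most two distinct variables among the node indicators and the $n_L$. Indeed, by symmetry $1_Q+\mu$ then gives weight $r$ to each point of $\bigcup Q$, and weight $1$ to each pair of such points. The total weight is $b$, so the points of $X_0$ also have weight $r$. The pairs through any point have total weight $(k-1)r=v-1$. This gives weight $1$ first to the pairs with one point in $X_0$, and then to the pairs inside $X_0$.

*Case 1: loose parameters.* Define the masses $t_U$ of the types, from the largest types downwards, by

$$\sum_{U'\supseteq U}t_{U'}=\tau(z_U)\qquad(|U|\le2). \tag{2}$$

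Then $t_U=r^{2-|U|}(1+O(D^2/k))$. On a type with two nodes, let the $n_L$ of the active lines be independent with mean $\kappa$. On the type $\{u\}$, let them be independent, with means chosen so that $\mu(z_un_L)=|X_L|$. These means are $\kappa(1+O(D^2/k))$.

On the type $\emptyset$, the equations $\mu(n_L)=|X_L|(r-1)$ and $\mu(n_Ln_{L'})=|X_L||X_{L'}|$ prescribe means $\theta_L=\kappa(1+O(D^2/k))$ and covariances $\sigma_{LL'}=O(\kappa^2D^2/k)$. We obtain them from the product law with means $\theta_L$ by using the density

$$1+\sum_{\{L,L'\}}\sigma_{LL'}\,\frac{n_L-\theta_L}{\theta_L(1-\theta_L)}\cdot\frac{n_{L'}-\theta_{L'}}{\theta_{L'}(1-\theta_{L'})}.$$

Since $1-\kappa\ge D^{-6}$, each of these laws is within a factor $1+D^{O(1)}/k$ of the product law with means $\kappa$.

*Case 2: tight parameters.* We may use the variables $z_L$ in place of the $n_L$. Direct calculation gives, for $u\notin L$ and $L\ne L'$,

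$$\tau(z_L)=\frac{s(r-1)(k-1)}k-O(D),\qquad \tau(z_uz_L)=s-O(D),$$

$$\tau(z_Lz_{L'})=\frac{s(s-1)(k-1)}k+(k-s-1)\,1_{L\cap L'=\emptyset}-O(D).$$

Each term $O(D)$ counts lines disjoint from $L$. So all three values vanish if $s=0$, as required. If $s>\sqrt k$, the last value is $\Theta(s^2)$. Also $\tau(z_uz_L)=0$ for $u\in L$.

For a type $U$ with $i$ nodes and set of lines $M$, put $t_U^\circ=r^{-i}\tau(z_M)$. If $|U|\le2$, then $\tau(z_U)=(1+O(D/\sqrt k))t_U^\circ$. Set $t_U=t_U^\circ$ for $|U|\ge3$, and define the other $t_U$ by (2). Adding a node multiplies $t^\circ_U$ by $1/r$, and adding a line multiplies it by $O(s/r)=O(D^{-6})$. Hence $t_U=(1+O(D^{-5}))t_U^\circ$. Put $\mu=t_U\nu_U$ on each type.

This proves (a) and (b) in both cases. The sets containing $i$ given nodes have mass at most $r^{2-i}$. Under $\nu_U$, any $j$ given plain points are all present with probability at most $p^j$, because $\theta/|X_L|\le p$ and $k/|X_0|\le p$. This proves the first part of (c).

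We have $|X_L|=k-O(D)$ and $|X_0|=v-dk+O(D^2)$. So the number of admissible sets with $i$ prescribed nodes and $j$ prescribed cells $X_L$ is

$$\binom{|X_0|}{k-i-j}\prod_L|X_L|=(1+O(D^2/k))\,N\mathrm e^{-d\kappa}\kappa^jr^{-i},$$

where the product is over the $j$ cells. If $M$ is the set of lines missed by $B$, it follows that

$$\mu(B)=(1+O(D^{-5}))\frac{\mathrm e^{d\kappa}}N\cdot\begin{cases}r^2(1-\kappa)^{|M|}&\text{in the loose case,}\\ \tau(z_M)&\text{in the tight case.}\end{cases}\tag{3}$$

This gives the rest of (c), and it gives (d) in the loose case. In the tight case, passing to $Q+B$ changes $\tau(z_M)=\Omega(k)$ by at most $1$, which settles $|B\cap B'|=1$. If $B\cap B'=\emptyset$, both $\mu_{Q+B}(B')/\mu(B')$ and $\lambda(0)$ are $O(D^{-6})$. □

We shall often use the consequences

$$\mu(\Omega_e)=1\ \text{ for open } e,\qquad \mu(\Omega_e\cap\Omega_{e'})\le3/r\ \text{ for distinct pairs } e,e'. \tag{4}$$

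## 4. Quadratic functions of a block

Fix a frame. A *quadratic* is a polynomial of degree at most two in the indicators $1_a$. It is *integral* if its coefficients are integers, and then $\tau(f)\in\mathbb Z$. We use the unnormalized norms $\|f\|_j=\mu(|f|^j)^{1/j}$. For a set $H$ of open pairs and $e\in H$, let $\Omega_e^H$ consist of the admissible sets that contain $e$ and no other member of $H$.

The next lemma has two cases. In the *real case*, $[t]$ denotes $|t|$. In the *periodic case*, it denotes the distance from $t$ to the nearest integer.

**Lemma 2** (Sparse approximation). *Let $f$ be a quadratic with $\|[f]\|_1\le D$ and $\|[f]\|_2\le D$. There are an integral quadratic $h$, a set $H$ of at most $k^{1/4}$ open pairs, and real numbers $a_e$ such that*

$$f=h+\sum_{e\in H}a_e1_{\Omega_e^H}+f'\quad\text{on }\Omega,\qquad\|f'\|_4\le k^{-1/30}.$$

*In the real case, $h=0$.*

We postpone the proof to Section 4.1 and first give its two applications.

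**Proposition 2** (Deleting blocks). *Let $Z\subseteq\Omega$ satisfy $\mu(Z)\le D$, and $\mu(Z\cap\Omega_e)\le1/150$ for every pair $e$. Then there is a vector $y$ on $\Omega$ such that $1_Q+y\in P$, $y=0$ on $Z$, and $|y-\mu|\le\mu/100$ on $\Omega\setminus Z$.*

**Proof.** Let $f$ be a quadratic with $\max(\|f\|_1,\|f\|_2)=1$. Apply the real case of Lemma 2, and put $\varepsilon=k^{-1/30}$ and $A_e=\mu(|f|1_{\Omega_e^H})$. Then $\sum_e A_e\le\|f\|_1$. By (4), $\mu(\Omega_e^H)=1-o(1)$, so $|a_e|\le(1+o(1))(A_e+\varepsilon)$. Hence

$$|f|\le(1+o(1))\sum_{e\in H}A_e1_{\Omega_e^H}+2\varepsilon+|f'|.$$

Multiply by $|f|$ and sum against $\mu$. Since $\|f\|_{4/3}\le1$, we get $\|f\|_2^2\le(1+o(1))\|f\|_1^2+3\varepsilon$, so $\|f\|_1=1-o(1)$. Summing the same bound over $Z$ gives

$$\mu(|f|1_Z)\le(1/150+o(1))\|f\|_1+3\varepsilon D\le\|f\|_1/101.$$

Thus every quadratic satisfies $|\mu(f1_Z)|\le\mu(|f|1_{\Omega\setminus Z})/100$. By the Hahn–Banach theorem, there is a function $\psi$ on $\Omega\setminus Z$ with $|\psi|\le1/100$ and $\mu(\psi f1_{\Omega\setminus Z})=\mu(f1_Z)$ for all quadratics $f$. Take $y=(1+\psi)\mu$ on $\Omega\setminus Z$. □

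**Proposition 3** (Nearly integral quadratics). *Suppose that a quadratic $f$ satisfies $\mu(\operatorname{dist}(f,\mathbb Z))\le D$. Then some integral quadratic $h$ satisfies $|f-h|\le0.6$ outside a family of mass $o(1)$.*

**Proof.** Apply the periodic case of Lemma 2. For each $e\in H$, add to $h$ the function $1_e$ times the integer nearest to $a_e$. The bound then holds on every set that contains at most one member of $H$ and has $|f'|\le0.1$. By (4) and Markov's inequality, the other sets have mass $o(1)$. □

### 4.1. Proof of Lemma 2

In the periodic case we may subtract integral quadratics from $f$ at any time, since this does not change $[f]$. We call this *rounding*. In the real case, rounding does nothing.

The *classes* are the cells in the tight case. In the loose case there is one class, consisting of all plain points. For each class $X$, the number $|B\cap X|$ is an affine function of the marks on $\Omega$.

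Let $P_i$ be the law of the point $x_i$ in position $i$ under $\nu_U$. For a plain point $a$, put $\xi_a=1_a-\sum_iP_i(a)$, where $U$ is the type of the argument. The sum $\sum_iP_i(a)$ is $O(1/r)$, and it too is an affine function of the marks. Given coefficients $\beta$ on plain points and $w$ on pairs of plain points, write

$$\beta\xi=\sum_a\beta(a)\xi_a,\qquad w\xi\xi=\sum_{\{a,c\}}w(ac)\xi_a\xi_c.$$

We write $|\cdot|_j$ for the ordinary $\ell_j$ norm of a coefficient vector.

**Claim 1.** *Under every $\nu_U$,*

$$\mathbb E(\beta\xi)^2\preceq\frac{|\beta|_2^2}r,\qquad \mathbb E(\beta\xi)^4\preceq\frac{|\beta|_4^4}r+\frac{|\beta|_2^4}{r^2},$$

$$\mathbb E(w\xi\xi)^2\preceq\frac{|w|_2^2}{r^2},\qquad \mathbb E(w\xi\xi)^4\preceq\frac{|w|_4^4}{r^2}+\frac{|w|_2^4}{r^3}.$$

**Proof.** If the points are drawn from their cells with replacement, they are distinct with probability at least $1-k^2/(2|X_0|)\ge1/3$. At the cost of a factor $3$, we may therefore take the $x_i$ independent and let $1_a$ count occurrences. Let $x_i'$ be independent copies, and put $w(aa)=0$.

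We use Bonami's inequality [13, Chapter 9]: a polynomial $F$ of degree at most two in independent random signs has $\mathbb EF^4\le81(\mathbb EF^2)^2$. Let $j\in\{2,4\}$. Apply Jensen's inequality, exchange each $x_i$ with $x_i'$ at random, and apply Bonami's inequality. This gives $\mathbb E(\beta\xi)^j=O\big(\mathbb E(\sum_i\beta(x_i)^2)^{j/2}\big)$, and the first two bounds follow.

Expand $w\xi\xi$ over pairs of positions. The terms with distinct positions sum to the conditional mean, given the $x_i$, of

$$\sum_{i<l}\big(w(x_ix_l)-w(x_i'x_l)-w(x_ix_l')+w(x_i'x_l')\big).$$

The other terms sum to $\sum_i\big(\tfrac12\mathbb Ew(x_ix_i')-\mathbb E(w(x_ix_i')\mid x_i)\big)$. This is a sum of independent variables, and its mean is $O(|w|_2\sum_i\max_aP_i(a))=O(D|w|_2/r)$.

The same argument now bounds the $j$th central moment of $w\xi\xi$ by $O(\mathbb EW^{j/2})$, where $W$ is the sum of $w^2$ over all pairs of the independent points $x_i,x_i'$. We have $\mathbb EW=O(|w|_2^2/r^2)$. Expanding $W^2$ according to whether two pairs coincide, overlap or are disjoint gives $\mathbb EW^2=O(|w|_4^4/r^2+|w|_2^4/r^3)$. □

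**Claim 2.** *Let $|U|\le1$, and let $\ell$ be an affine function of the $1_a$ with $\varepsilon=\mathbb E_{\nu_U}[\ell]^2=o(1)$. After subtracting an integral affine function in the periodic case, we can write*

$$\ell=\alpha+\beta\xi+(\text{a linear combination of the }z_u\text{ with }u\notin U)$$

*on the admissible sets with $z_U=1$. Here $\alpha^2+|\beta|_2^2/r\preceq\varepsilon$, and $\beta$ vanishes on the cells of inactive lines.*

**Proof.** The cells of inactive lines play no part, and we omit them. Let $\beta_0(a)$ be the coefficient of the plain point $a$ in $\ell$. Give every position a twin, assigned to a cell independently by the same rule, and fill all positions with distinct points $x_i,x_i'$. Choosing one point from each twin pair at random produces the law $\nu_U$. Put

$$Y=\sum_i[\beta_0(x_i)-\beta_0(x_i')]^2.$$

In the real case, the conditional variance of $\ell$ is $Y/4$, so $\mathbb EY\le4\varepsilon$.

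In the periodic case, the conditional mean of $\exp(2\pi\sqrt{-1}\,\ell)$ has modulus $\prod_i|\cos\pi(\beta_0(x_i)-\beta_0(x_i'))|\le\mathrm e^{-Y}$. Therefore

$$\mathbb E\frac Y{1+Y}\le\mathbb E(1-\mathrm e^{-Y})\le2\pi^2\varepsilon.$$

The terms of $Y$ are at most $1$, and the joint law of two twin pairs is at most twice the product of their laws. Thus $\mathbb EY^2\le\mathbb EY+2(\mathbb EY)^2$. The Cauchy–Schwarz inequality gives $(\mathbb EY)^2\le4\pi^2\varepsilon(\mathbb EY+(\mathbb EY)^2)$, so again $\mathbb EY=O(\varepsilon)$.

Choose a uniformly random base point $o_X$ in each class $X$; in the loose case, choose it in $X_0$. The expectation of $\sum_X\sum_{a\in X}[\beta_0(a)-\beta_0(o_X)]^2$ is $\preceq r\,\mathbb EY$. In the loose case, this uses the fact that the position of $L$ and its twin lie in $X_L$ and $X_0$ with probability $\kappa(1-\kappa)\ge\kappa D^{-6}$.

Fix base points that satisfy this bound, and let $\beta(a)$ be $\beta_0(a)-\beta_0(o_X)$ after rounding. Then $|\beta|_2^2\preceq r\varepsilon$, and $\ell-\beta\xi$ is an affine function of the marks. Its value $\alpha$ on the type $U$ satisfies $[\alpha]^2\preceq\varepsilon$ by Claim 1. Round $\alpha$. □

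We now prove the lemma in three steps.

*Step 1: pairs of plain points.* Put $\varphi=[f]$ and $\varphi_e=\mu(\varphi1_e)$. Then

$$\sum_e\varphi_e^2=\sum_{B,B'}\mu(B)\mu(B')\varphi(B)\varphi(B')\binom{|B\cap B'|}2.$$

Let $j=\lceil\log k\rceil$. The terms with $|B\cap B'|<j$ contribute at most $j^2D^2$. By Lemma 1(c), the sets meeting a given $B$ in at least $j$ points have mass at most $2r^2(2\kappa)^j/j!\le2k^22^j/j!\le k^{-2}$. Since $2\varphi(B)\varphi(B')\le\varphi(B)^2+\varphi(B')^2$, the other terms contribute at most $\|\varphi\|_2^2$. Hence $\sum_e\varphi_e^2\preceq1$.

Let $w_0(ac)$ be the coefficient in $f$ of an open pair of plain points. Take distinct plain points $a,a',c,c'$ with $ac$ open. Assume that $a'$ lies in the cell of $a$ or, in the loose case, in $X_0$. Assume the same for $c'$ and $c$. Put

$$\Delta(a,a';c,c')=w_0(ac)-w_0(a'c)-w_0(ac')+w_0(a'c').$$

The sets of type $\emptyset$ that contain $a,c$ and avoid $a',c'$ have mass at least $1/2$. In such a set, replace $a$ by $a'$, or $c$ by $c'$, or both. Each replacement is injective and preserves the type, and by (3) it changes weights by a factor $D^{O(1)}$. The alternating sum of $f$ over the four sets is $\Delta$. Averaging gives

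$$[\Delta(a,a';c,c')]\preceq\varphi_{ac}+\varphi_{a'c}+\varphi_{ac'}+\varphi_{a'c'}. \tag{5}$$

For two distinct classes, choose $a'$ and $c'$ at random in them. On the pairs between these classes, $w_0(ac)$ is a function of $a$, plus a function of $c$, plus the remainder $w(ac)=\Delta(a,a';c,c')$. The remainder is zero if $a=a'$ or $c=c'$.

For the pairs inside the class containing $X_0$, choose distinct random points $o,o',o''\in X_0$. Put

$$\chi(o)=\tfrac12\big(w_0(oo')+w_0(oo'')-w_0(o'o'')\big),\qquad\chi(a)=w_0(ao)-\chi(o)\quad(a\ne o).$$

For $a,c\notin\{o,o',o''\}$, the remainder $w(ac)=w_0(ac)-\chi(a)-\chi(c)$ equals $\Delta(a,o';c,o)+\Delta(o',o;c,o'')$. For the other pairs it is zero or a single such difference.

By (5), the expectation of $\sum_e[w(e)]^2$ is $\preceq\sum_e\varphi_e^2\preceq1$. Fix choices that satisfy this bound, and round $w$. The terms depending on one point contribute sums of functions $1_a$ times affine functions of the marks. So does the replacement of $1_a1_c$ by $\xi_a\xi_c$, apart from terms in the marks alone. Consequently, on $\Omega$,

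$$f=w\xi\xi+\ell_\emptyset+\sum_uz_u\ell_u,\qquad|w|_2\preceq1,$$

where $u$ ranges over the marks and each $\ell$ is affine.

*Step 2: the remaining coefficients.* By Lemma 1(b), $\mathbb E_{\nu_U}[f]^2\preceq1/t_U$ for every type $U$. With Claim 1, this gives $\mathbb E_{\nu_\emptyset}[\ell_\emptyset]^2\preceq1/t_\emptyset$. Apply Claim 2 to $\ell_\emptyset$, and absorb the leftover multiples of $z_u$ into the $\ell_u$.

Next, Claim 1 gives $\mathbb E_{\nu_{\{u\}}}[\ell_u]^2\preceq1/t_{\{u\}}$, and we apply Claim 2 to each $\ell_u$. The resulting changes to $f$ are integral quadratics, because each $z_u$ is integral and affine.

What remains is a combination of products $z_uz_{u'}$. The coefficient $\alpha_U$ for a type $U=\{u,u'\}$ has $[\alpha_U]^2\preceq1/t_U$, by the same comparison on that type. After rounding we have

$$f=w\xi\xi+\sum_{|U|\le1}z_U\,\beta_U\xi+\sum_{|U|\le2}\alpha_Uz_U,\qquad |w|_2\preceq1,\quad|\beta_U|_2^2\preceq\frac r{t_U},\quad\alpha_U^2\preceq\frac1{t_U}. \tag{6}$$

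*Step 3: large coefficients.* The numbers $w(ac)$, $\beta_{\{u\}}(a)$ and $\alpha_{\{u,u'\}}$, with $u$ and $u'$ nodes, are indexed by distinct open pairs. Call them $a_e$. By (6), $\sum_e a_e^2\preceq1$.

Let $\eta=k^{-1/10}$ and $H=\{e:|a_e|>\eta\}$. Then $|H|\preceq k^{1/5}$ and $\sum_{e\in H}|a_e|\preceq k^{1/10}$. For $e\in H$, the corresponding function $\xi_a\xi_c$, $z_u\xi_a$ or $z_uz_{u'}$ differs from $1_e$ by $O(1/r)$ pointwise. By (4), it therefore differs from $1_{\Omega_e^H}$ by $O(r^{-1/2}+(|H|/r)^{1/4})$ in the norm $\|\cdot\|_4$. Replacing all these terms by $a_e1_{\Omega_e^H}$ causes a total error $\preceq k^{-1/10}$.

Delete these coefficients from (6). We bound the fourth power of the norm of each of the $D^{O(1)}$ terms left, using Claim 1 and $\mu(z_U)=O(t_U)$.

- The term $w\xi\xi$ gives $\preceq\eta^2+1/r$.
- The term $z_U\beta_U\xi$ gives $\preceq\eta^2+1/r$ if $U$ is a node. Otherwise it gives $\preceq r/t_U\preceq k^{-1/2}$.
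- The term $\alpha_Uz_U$ gives $O(\eta^4)$ if $U$ consists of two nodes. Otherwise it gives $\preceq1/t_U\preceq k^{-1/2}$.

Thus $\|f'\|_4\preceq k^{-1/20}$, which proves Lemma 2. □

## 5. Fixing one more block

Put $\zeta=D^{-3}$. Functions and families on $\Omega(Q)$ are restricted to $\Omega(Q+B)$ without comment.

**Lemma 3** (Mixing). *Let $Q$ be a frame with at most $D-1$ lines, and let $\varphi:\Omega\to[0,1]$ satisfy $\mu(\varphi)\le D$.*

(a) *For all $B\in\Omega$ outside a family of mass at most $r^{-10}$, we have $\mu_{Q+B}(\varphi)\le\mu(\varphi)+\zeta$.*

(b) *For all $B\in\Omega$ outside a family of mass at most $\zeta$, we have $\mu_{Q+B}(\varphi)\ge\mu(\varphi)-\max_{e\subseteq B}\mu(\varphi1_e)-\zeta$.*

**Proof.** Put $\delta=D^{-5}$, $q=(1+\delta)p$ and $\sigma=D^6\log r$, so that $\sigma q\le\delta$. A *piece with core $C$* is a nonzero measure $\pi$ on $\Omega_C$ such that $|C|\le\sigma$ and $\pi(\Omega_{C\cup F})\le q^{|F|}\pi(\Omega)$ for every $F$ disjoint from $C$.

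Every measure $\pi\le\mu$ of mass at least $r^{-10}$ has a restriction that is a piece. Indeed, choose a maximal $C$ with $\pi(\Omega_C)\ge q^{|C|}\pi(\Omega)$. Lemma 1(c) gives $(1+\delta)^{|C|}\le2r^{12}$, so $|C|\le\sigma$. Maximality gives the other condition for the restriction to $\Omega_C$. By repeating this, we write $\varphi\mu$ as a sum of pieces $\pi_i$, with cores $C_i$, and a remainder of mass less than $r^{-10}$.

Draw $B$ and $B'$ independently from two normalized pieces with cores $C$ and $C'$. We claim that

$$\mathbb E\,\lambda(|B\cap B'|)=1_{|C\cap C'|\le1}+O(\delta). \tag{7}$$

Let $R=B\setminus(C\cup C')$, $R'=B'\setminus(C\cup C')$ and $J=|R\cap R'|$. Except with probability $2\sigma q$, we have $|B\cap B'|=|C\cap C'|+J$. For a $j$-set $F$, the probabilities $g(F)$ and $g'(F)$ that $F$ lies in $R$ and in $R'$ are at most $q^j$. Hence

$$q^j(g+g')-q^{2j}\le gg'\le q^jg.$$

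Sum over $F$, and use $k-2\sigma\le|R|,|R'|\le k$. This gives

$$2\prod_{i<j}q(k-2\sigma-i)^+-\prod_{i<j}q^2(v-i)^+\le j!\,\mathbb E\binom Jj\le(qk)^j.$$

Every factor lies in $[0,2]$ and equals $\kappa+O(\delta j)$. So $\mathbb E\binom Jj=(\kappa^j+O(\delta j^22^j))/j!$ for all $j$. Inclusion–exclusion yields

$$\Pr(J=0)=\mathrm e^{-\kappa}+O(\delta),\qquad\Pr(J=1)=\kappa\mathrm e^{-\kappa}+O(\delta).$$

Now (7) follows from the definition of $\lambda$.

Let $Y\subseteq\Omega$ have mass at least $r^{-10}$. Draw $B$ from a piece of $\mu|_Y$, with core $C$. The sets containing three nodes of $Q+B$ have mass $\preceq1/r$. By Lemma 1(d) and (7),

$$\mathbb E\,\mu_{Q+B}(\varphi)=\mu(\varphi)-\sum_{i:\,|C\cap C_i|\ge2}\pi_i(\Omega)+O(D^{-4}). \tag{8}$$

Thus $Y$ cannot consist of sets that violate (a).

For (b), call $e$ *heavy* if $\mu(\varphi1_e)>r^{-1/3}$. There are fewer than $\lceil2Dr^{1/3}\rceil$ heavy pairs, since otherwise (4) would give $\mu(\varphi)>D$. So the sets containing two heavy pairs have mass $\preceq r^{-1/3}$.

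Suppose that $Y$ consists of sets that violate (b) and contain at most one heavy pair. The sum in (8) is then at most

$$\sum_{e\subseteq C}\mu(\varphi1_e)\le\max_{e\subseteq C}\mu(\varphi1_e)+\sigma^2r^{-1/3},$$

where an empty maximum is zero. Since $C\subseteq B$ and $\sigma^2r^{-1/3}=o(\zeta)$, this is a contradiction. □

## 6. Lower bounds for cutting planes and branch-and-cut

Put $T=300\rho$. For $0\le j\le3\rho$, a *state of level $j$* is a triple $(Q,S,y)$ such that:

1. $Q$ is a frame with at most $j\rho^{5/2}$ lines, $S\subseteq\Omega(Q)$, and $\mu_Q(S)\le32jT$;
2. $\mu_{Q+B}(S)\le\mu_Q(S)+1$ for every $B\in\Omega(Q)\setminus S$;
3. $y$ is a vector on $\Omega(Q)$ that vanishes on $S$, and $|y-\mu_Q|\le(1/100+j/T)\mu_Q$ outside $S$;
4. the *point* $x=1_Q+y$ of the state lies in $P$.

The triple $(\emptyset,\emptyset,\mu_\emptyset)$ is a state of level $0$. In any state, $y$ is within a factor $1\pm1/50$ of $\mu_Q$ outside $S$. Since $y(\Omega_e)=1$ for open $e$, it follows that $\mu_Q(S\cap\Omega_e)\le1/50$. All frames below have $O(\rho^{7/2})=o(D)$ lines.

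**Lemma 4** (Clearing). *Let $Q$ be a frame with at most $D/2$ lines. Let $F\subseteq Z\subseteq\Omega(Q)$ satisfy $\mu_Q(Z)\le\rho^{3}$, and $\mu_Q(F\cap\Omega_e)\le0.9$ for all $e$. By adding at most $201\mu_Q(Z)$ lines from $\Omega(Q)\setminus F$, we can obtain a triple $(Q',S',y')$ with*

$$S'\supseteq Z\cap\Omega(Q'),\qquad\mu_{Q'}(S')\le\mu_Q(Z)+1,$$

*that satisfies conditions 2–4 with $j=0$.*

**Proof.** Let $Q'$ be the current frame. While some pair $e$ has $\mu_{Q'}(Z\cap\Omega_e)>1/200$, add an admissible $B\supseteq e$ outside $F$. Choose it to satisfy Lemma 3(a) for the indicator of $Z\setminus\Omega_e$, and for the indicator of every $F\cap\Omega_{e'}$. This is possible because the exceptional sets have mass $O(r^{-6})$, while the mass of each $F\cap\Omega_{e'}$ stays below $0.9+D\zeta$.

Each step lowers the mass of $Z$ by at least $1/200-\zeta$, which bounds the number of steps. At the end, let $S'$ be the union of $Z\cap\Omega(Q')$ and the exceptional family of Lemma 3(a) for $1_Z$. Condition 2 follows from Lemmas 3(a) and 1(d). Proposition 2 supplies $y'$. □

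**Lemma 5** (Rounding a sparse objective). *Let $(Q,S,y)$ be a state of level $j<3\rho$. Let $g:\Omega(Q)\to\mathbb Z$ vanish on $S$ and satisfy $\mu_Q(\operatorname{supp}g)\le3T$. Then there is a state $(Q',S',y')$ of level $j+1$ such that $Q'\supseteq Q$, the family $R=Q'\setminus Q$ lies in $\Omega(Q)\setminus S$, the vector $y'$ vanishes on $S\cup\operatorname{supp}g$, and*

$$\sum_{B\in R}g(B)\ge g\cdot y.$$

**Proof.** Let $H$ be the set of pairs with $\mu(\operatorname{supp}g\cap\Omega_e)>1/2$. By (4), $|H|\le7T$. For $e\in H$, let $g_e$ be an integral median of $g$ on $\Omega_e$ with respect to $\mu$. Put $\tilde g=g-\sum_{e\in H}g_e1_e$ outside $S$, and $\tilde g=0$ on $S$. By (4), each of the families $\{\tilde g>0\}$ and $\{\tilde g<0\}$ has mass at most $1/2+o(1)$ in every $\Omega_e$.

Let $Z=S\cup\operatorname{supp}g\cup\bigcup_{e\in H}\Omega_e$. Then $\mu(Z\setminus S)\le10T$ and $M:=\mu(Z)+1=O(\rho^2)$. We shall make $y'$ vanish on $Z$. Each $e\in H$ then lies in exactly one member of $R$, so it suffices to prove the inequality for $\tilde g$. Put $G=\mu(\tilde g^+)$, and note that $\tilde g\cdot y\le1.02G$.

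*Case 1: $\tilde g\cdot y\le0$.* Apply Lemma 4 with $F=S\cup\{\tilde g<0\}$. Every added line has nonnegative value.

In the other cases we have $G>0$ and $\mu(\tilde g^-)\le2G$.

*Case 2: $\tilde g\cdot y>0$ and $\max\tilde g\ge DG$.* Add a set $B$ of maximum value. It is not in $S$. By condition 2 and Lemma 1(d),

$$\mu_{Q+B}(Z)\le\mu(S)+1+30T.$$

Let $F=S\cup\{\tilde g<-20G\}$. Its mass in each $\Omega_e$ is at most $0.12$ before $B$ is added, and at most $0.36$ afterwards. Lemma 4 now adds $O(\rho^2)$ lines, each of value at least $-20G$. The total value is at least $(D-O(\rho^2))G\ge1.1G$.

*Case 3: $\tilde g\cdot y>0$ and $\max\tilde g<DG$.* Put $F=S\cup\{\tilde g<0\}$. We add lines until their total value reaches $1.1G$. For the current frame $Q'$, put $\Phi=\mu_{Q'}(\tilde g^+)$. Let $l$ be the largest integer with $\mu_{Q'}\{\tilde g\ge l\}\ge2\zeta$.

Choose $B$ with $\tilde g(B)\ge l$ that satisfies Lemma 3(b) for $\tilde g^+/\max\tilde g$. We also require Lemma 3(a) for the indicators of $Z$, of all $F\cap\Omega_e$, and of all $\{\tilde g>0\}\cap\Omega_e$. The exceptional sets have mass less than $2\zeta$, so $B$ exists. During the first $D$ steps, each of these families gains at most $D\zeta$ in mass.

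The sets with $\tilde g>l$ contribute at most $2\zeta DG$ to $\Phi$. Hence $l\ge G/(5M)$ whenever $\Phi\ge G/4$. Also $\mu_{Q'}(\tilde g^+1_e)\le0.6\,l+2\zeta DG$ for every $e$. So a step lowers $\Phi$ by at most $0.6\,\tilde g(B)+3\zeta DG$.

As long as the total value is below $1.1G$, we therefore have $\Phi\ge G-0.66G-3G/D\ge G/4$. The process ends within $6M$ steps, and uses only sets of positive value. We finish by applying Lemma 4 with $F$, which adds only lines of nonnegative value.

In every case we add $O(\rho^2)$ lines, and $\mu_{Q'}(S')\le\mu(S)+32T$. Thus the new state has level $j+1$. □

**Proposition 4** (Protection). *Let $x$ be the point of a state of level $j<3\rho$, and let $c$ be integral. Then the point $x'$ of some state of level $j+1$ satisfies $cx'\ge\lceil cx\rceil$.*

**Proof.** Let the state be $(Q,S,y)$. Choose a quadratic $f$ that minimizes $\Lambda=\mu(|c-f|1_{\Omega\setminus S})$.

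Suppose that $\Lambda\ge T$. Linear programming duality gives a function $\psi$, vanishing on $S$, such that $|\psi|\le1$, $\mu(\psi c)=\Lambda$, and $\mu(\psi f_1)=0$ for all quadratics $f_1$. Then $(Q,S,y+\psi\mu/T)$ is a state of level $j+1$, and its point satisfies $cx'\ge cx+1$.

Suppose that $\Lambda<T$. Since $c$ is integral, $\mu(\operatorname{dist}(f,\mathbb Z))\le T+\mu(S)\le D$. Take $h$ from Proposition 3. Put $g=c-h$ on $\Omega\setminus S$, and $g=0$ on $S$. Outside a family of mass $o(1)$, the condition $g\ne0$ implies $|c-f|\ge0.4$. So $\mu(\operatorname{supp}g)\le3T$, and Lemma 5 applies.

Both $x-1_Q$ and $x'-1_Q$ are supported on $\Omega\setminus S$. Since $x,x'\in P$, both have inner product $\tau(h)$ with $h$. Therefore

$$cx=\sum_{B\in Q}c_B+\tau(h)+g\cdot y\ \le\ \sum_{B\in Q}c_B+\tau(h)+\sum_{B\in R}g(B)=cx'.$$

The right-hand side is an integer. □

**Proposition 5.** *The point of every state of level at most $\rho$ lies in $K^{(\rho)}$.*

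**Proof.** We first show that the point $x$ of a state of level less than $3\rho$ satisfies each inequality $cx\le c_0$ added in the definition of $K$.

Suppose that the support of $c$ in $\Omega\setminus S$ has mass at most $3T$. Apply Lemma 5 to the restriction of $c$ to $\Omega\setminus S$. It gives a packing $Q'$ with $cx\le\sum_{B\in Q'}c_B\le c_0$. By Lemma 1(c), this covers all inequalities of kind (ii).

If an inequality of kind (i) had larger support, we could set coefficients to zero until this mass lay between $2T$ and $3T$. The inequality would remain valid for packings, so $x$ would satisfy it. But its left-hand side would be at least $0.98\cdot2T>\rho$, a contradiction.

We now show by downward induction that the points of level $j\le2\rho$ lie in $K^{(2\rho-j)}$. The case $j=2\rho$ has just been proved. Let $x$ have level $j<2\rho$, and let $cz\le c_0$ be valid for $K^{(2\rho-j-1)}$, with $c$ integral. Proposition 4 gives $\lceil cx\rceil\le cx'\le c_0$. Hence $cx\le\lfloor c_0\rfloor$, as required. □

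**Proof of Theorem 2.** The state of level $0$ shows that $K^{(\rho)}\ne\emptyset$. Now fix a refutation. Say that a state *reaches* a vertex if its point satisfies the branching decisions leading there. By Proposition 5 and the identity $F^{(\rho)}=F\cap K^{(\rho)}$ for faces, no state of level at most $\rho$ reaches a leaf.

We claim that if a state $(Q,S,y)$ of level $j\le\rho$ reaches a vertex, then the subtree at that vertex has at least $m^{\rho-j}$ leaves. This is clear for $j=\rho$, so let $j<\rho$. Walk down from the vertex, taking $x_B=1$ if $B\in Q$ and $x_B=0$ otherwise. Let $Y$ be the family of members of $\Omega\setminus S$ branched on so far, and stop when $|Y|=m$. By Lemma 1(c), $\mu(Y)=o(1)$.

Lemma 4 with $F=Z=S\cup Y$ gives a state of level $j+1$ that reaches the current vertex. So the walk meets no leaf, and it ends with $|Y|=m$.

Consider a step at which a new set $B$ is about to enter $Y$. Apply Lemma 4 to the frame $Q+B$, with $F=Z=(S\cup Y)\cap\Omega(Q+B)$. Its hypotheses follow from condition 2 and Lemma 1(d). We obtain a state of level $j+1$ that reaches the child with $x_B=1$. These $m$ children have disjoint subtrees, and induction proves the claim. The theorem is the case $j=0$. □

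**Proof of Theorem 1.** Statement 3 implies statement 2, which implies statement 1 by Proposition 1. Assume (1). If $r\ne k+1$, then $P^{(\rho)}\supseteq K^{(\rho)}\ne\emptyset$.

Let $r=k+1$, so that $v=k^2$. Add a set $L$ of $k+1$ new points, and consider the polytope for projective planes of order $k$ on $V\cup L$. Let $F$ be its face $x_L=1$. The triple $(\{L\},\emptyset,\mu_{\{L\}})$ is a state of level $1$ for these parameters, so $F^{(\rho)}\ne\emptyset$.

On $F$, every other set of positive weight meets $L$ at most once. Those that meet $L$ have total weight $k(k+1)$, which is all the remaining weight. Hence the map $\bar x_B=\sum_{a\in L}x_{B\cup\{a\}}$ sends $F$ into $P$. This map has an integral matrix, so cuts for $P$ pull back to cuts for $F$. By induction it sends $F^{(i)}$ into $P^{(i)}$ for every $i$, and therefore $P^{(\rho)}\ne\emptyset$. □

## 7. Conclusion and open problems

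For large $k$, a Chvátal–Gomory proof from $P$ that no $S(2,k,v)$ exists either can be carried out in one round or needs more than $k^\gamma$ rounds. The first alternative occurs exactly when divisibility or Fisher's inequality fails. The following questions remain.

1. Determine the exponent of the rank in Corollary 1. Our bounds place it between $\gamma$ and $2$.
2. Theorem 2 bounds the size of the tree when the cuts have small rank. Is every cutting-plane proof of the Bruck–Ryser theorem from $P$ of length superpolynomial in $N$, with no restriction on depth?
3. Extend Theorem 1 to split cuts, and to $t$-$(v,k,\lambda)$ designs with $t\ge3$ or $\lambda\ge2$.
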